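# How Many Genes Does Neural Net Evolution Need? Tight Bounds for Sparse Ternary Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural net evolution (NNE), the $m$ weights of a network are $Wx$, where $x$ is a string of $n$ binary genes. We take $W$ to be a random $\{0,\pm1\}$ matrix in which a gene affects $d$ weights on average. Gorantla et al. (2019) state that $O(m\log(1/\epsilon)/\epsilon^2)$ genes suffice for some genotype to have cosine at least $1-\epsilon$ with a given linear target. We prove that for large $m$, $1\le d\le m/2$ and $\epsilon\le1/40$, the number needed for the hardest target is

$$\Theta\left(m\log\frac{m}{d\epsilon}+\frac{m^{3/2}}{d\sqrt\epsilon}\right).$$

Thus the stated linear bound fails whenever $d=o(m)$, while for $d=\Theta(m)$ its dependence on $\epsilon$ can be much improved. When $\epsilon\to0$ and $d\sqrt\epsilon=o(\sqrt m/\log m)$, there is a sharp threshold at $m^{3/2}/(d\sqrt{2\epsilon})$ genes, and no ternary matrix of the same sparsity does asymptotically better. The lower bounds apply to every evolutionary dynamics. The upper bounds show that suitable genotypes exist for all targets at once.

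## 1 Introduction

Zador (2019) argues that the innate wiring of a brain has to pass through a *"genomic bottleneck."* How wide must the bottleneck be? We answer this question in a model where it can be posed exactly, and find that the answer depends heavily on how many synapses a single gene affects.

The model is the neural net evolution of Gorantla, Louis, Papadimitriou, Vempala and Yadati (2019). Synaptic weights are sparse random linear functions of the genes, and selection adjusts the allele frequencies. Their Theorem 2 concerns ternary weight generation matrices. It states that for any linear target on $m$ inputs, $O(m\log(1/\epsilon)/\epsilon^2)$ genes suffice, with probability $3/4$, for some genotype to have cosine $1-\epsilon$ with the target. The sparsity $d$ does not appear in this bound.

We show that it must appear. Their proof uses symmetry to conclude that the columns correlated with the target have a mean parallel to the target. That step is valid for rotation-invariant columns, but not for ternary ones. Our hard targets have one strong synapse and many weak ones. Few genes touch the strong synapse, which limits the scale of the whole weight vector, and the weak synapses must then be set very precisely. At fixed accuracy this costs $\Omega(m\log(m/d))$ genes, and $\Omega(m^{3/2})$ when $d$ is bounded.

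Most of our work goes into the matching upper bound, which is a random subset sum problem.

- Lueker (1998) solved the one-dimensional problem by following the growth of the covered set as summands are added.
- Becchetti et al. (2022) showed that $O(m^3\log\frac1\delta\log\frac m\delta)$ Gaussian vectors approximate every point of $[-1,1]^m$ within $2\delta$ in each coordinate, and deduced universality for a Gaussian version of NNE. They note that the direct extension of Lueker's argument gains exponentially little per step, and leave open how to make the gain polynomial.
- Borst, Dadush and Mikulincer (2022) hit all lattice points near the mean with $\mathrm{poly}(m)$ columns, for entries uniform on an integer interval.
- Altschuler and Niles-Weed (2021) proved that $O(m\log m)$ Bernoulli columns give discrepancy at most one. This concerns a single target, half the sum of the columns.
- Chen et al. (2026) describe the subset sums of dense sets in fixed dimension.

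We need sparse columns, all targets at once, and the optimal dependence on $m$. We obtain these by making Lueker's argument work in high dimension, through an isoperimetric inequality for random ternary shifts (Lemma 3).

On the lower bound side, Zadeh and Constantinides (2026) show that vectors over a fixed scalar alphabet cover the high-dimensional sphere poorly. Lemma 1 is an obstruction of that kind. Lemma 2 is a different obstruction, and it persists for continuous gene effects.

**Our Contributions.** Section 2.1 proves the lower bound. Section 2.2 shows that, for $\log^3m\le d\le m/2$, the subset sums of $O(m\log m)$ columns contain every lattice point of a slightly shrunken copy of their expected convex hull. Section 2.3 proves the matching upper bound on the number of genes, and the sharp threshold in the sparse regime.

## 2 Analysis of the Encoding

Throughout, $1\le d\le m/2$, $\beta=d/m$ and $0<\epsilon\le1/40$. The $m\times n$ matrix $W$ has independent entries, equal to $1$ and $-1$ with probability $\beta/2$ each, and to $0$ otherwise. (Gorantla et al. multiply $W$ by $\sqrt{m/d}$, which changes no cosine.) We write $w$ for a random column, $\nu$ for its law, and

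$$\Sigma(W)=\{Wx:x\in\{0,1\}^n\}.$$

A genotype $x$ *$\epsilon$-represents* a unit vector $a$ if $Wx\ne0$ and $\langle Wx,a\rangle\ge(1-\epsilon)\|Wx\|$. Put $\theta=\arccos(1-\epsilon)$, so that $\epsilon\le\sin^2\theta\le2\epsilon$, and define

$$n^*=m\log\frac{m}{d\epsilon}+\frac{m^{3/2}}{d\sqrt\epsilon}.$$

Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. We assume that $m$ is large. "Whp" means with probability $1-o(1)$ as $m\to\infty$, uniformly in $d$ and $\epsilon$.

### 2.1 Hard linear functions

Let $u=(0,1,\dots,1)/\sqrt{m-1}$ and $a_\varphi=e_1\cos\varphi+u\sin\varphi$. The first obstruction is integrality.

**Lemma 1** *Let $0<\varphi<\pi/4$. If a nonzero $z\in\mathbb Z^m$ makes an angle less than $\varphi$ with $a_\varphi$, then $z_1>\sqrt{m-1}\cot2\varphi$.*

*Proof.* Integers satisfy $z_j\le z_j^2$, so the hypothesis gives

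$$(\|z\|-z_1)\cos\varphi<\langle z,u\rangle\sin\varphi\le\frac{\|z\|^2-z_1^2}{\sqrt{m-1}}\sin\varphi .$$

Hence $\|z\|>z_1$ and $\|z\|+z_1>\sqrt{m-1}\cot\varphi$. The angle between $z$ and $e_1$ is less than $2\varphi$, so $\|z\|<z_1/\cos2\varphi$. Substituting proves the claim. $\square$

The second obstruction is interference between genes.

**Lemma 2** *There is $\beta_0>0$ such that, if $\beta\le\beta_0$ and $n\le\frac14m\log(1/\beta)$, then whp no genotype $\frac1{40}$-represents $a_{\pi/4}$. The same holds if the nonzero entries of $W$ are uniform on $[-1,1]$.*

*Proof.* Let $a=a_{\pi/4}$ and $r=\frac14\log(1/\beta)$, and choose $\beta_0$ so that $r$ is large. Extra genes only help, so assume $n=\lfloor rm\rfloor$. Since $rd\to\infty$, whp the first row has at most $2rd$ nonzero entries.

Suppose this holds and $z=Wx$ represents $a$. Then $\big\|z/\|z\|-a\big\|^2\le1/20$. So $z_1\ge\frac25\|z\|$, which gives $\|z\|\le5rd$. Also, at most $(m-1)/10$ indices $j\ge2$ have $|z_j/\|z\|-a_j|\ge a_j$. Therefore

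$$0<z_j\le t:=8rd/\sqrt m\quad\text{for at least }0.9(m-1)\text{ indices }j\ge2. \tag{1}$$

Fix $x$ with $k\ge1$ ones, and let $q_k=\Pr(0<(Wx)_j\le t)$. By symmetry $q_k\le1/2$. Given that the sum has $i\ge1$ nonzero terms, the probability is at most $Ct/\sqrt i$, for either law of the entries. Since $\mathsf E[i^{-1/2}1_{i\ge1}]\le(\mathsf E\frac2{i+1})^{1/2}\le\sqrt{2/(k\beta)}$, we also have $q_k\le Ct/\sqrt{k\beta}$.

The rows are independent and the binary entropy of $0.1$ is below $1/2$. So $x$ satisfies (1) with probability at most $(\sqrt2\,q_k^{0.9})^{m-1}$.

At most $(er^2)^{m/r}\le2^{m/5}$ genotypes have $k\le m/r$, and each satisfies (1) with probability at most $2^{-0.4(m-1)}$. There are at most $2^{rm}$ other genotypes, and for them $q_k\le Cr^{3/2}\sqrt\beta=Cr^{3/2}e^{-2r}$. Both parts of the union bound tend to zero. $\square$

**Theorem 1** *If $n\le cn^*$, there is a unit vector $a$, not depending on $W$, that whp no genotype $\epsilon$-represents.*

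*Proof.* Write $n^*=m\log\frac1\epsilon+m\log\frac1\beta+\frac1\beta\sqrt{m/\epsilon}$. It suffices to treat $n$ below a small multiple of each term.

A spherical cap of angular radius $\theta$ has normalized measure at most $\sin^{m-1}\theta$. So a uniformly random target is represented with probability at most $2^n(2\epsilon)^{(m-1)/2}$, which is $o(1)$ for $n\le\frac14m\log\frac1\epsilon$. By averaging, the same holds for some fixed target.

Lemma 2 handles the second term if $\beta\le\beta_0$. Otherwise the second term is at most a constant times the first.

For the third term, apply Lemma 1 with $\varphi=2\theta<\pi/4$. Representing $a_\varphi$ requires more than $\sqrt{m-1}\cot4\theta=\Omega(\sqrt{m/\epsilon})$ entries $+1$ in the first row. Their number is binomial with mean $n\beta/2$, and Chebyshev's inequality finishes the proof. $\square$

Since no suitable genotype exists, neither a larger population nor more generations can help.

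### 2.2 Covering the lattice

Following Dyer and Frieze (1989), we round a fractional solution and then repair the rounding error with a reserve of columns. The difficulty is to keep the reserve small. Set

$$N=\lceil d+\log^3m\rceil,\qquad M=N/\beta,$$

so that $d\le N<m$ and $m\le M\le m^2$. The rounding errors will lie in

$$\mathcal E=\{e\in\mathbb Z^m:\ \|e\|\le15\sqrt{mN},\ \|e\|_\infty\le N/2\}.$$

We measure sets by the law $\mu$ of a vector $Z$ with independent coordinates distributed as $\mathrm{Bin}(2N,\frac12)-N$. We use the logarithmic Sobolev inequality of Gross (1975). If $y$ is a string of fair bits and $y^i$ is $y$ with bit $i$ flipped, then

$$\mathrm{Ent}(F^2)\le\tfrac12\sum_i\mathsf E\big(F(y)-F(y^i)\big)^2, \tag{2}$$

where $\mathrm{Ent}(f)=\mathsf E[f\log f]-\mathsf Ef\log\mathsf Ef$.

Adding a gene replaces the covered set $A$ by $A\cup(A+w)$. Our main lemma bounds the gain.

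**Lemma 3** *For each $K\ge1$ there is $c_K>0$ with the following property. Let $A\subseteq\mathbb Z^m$, and suppose that $\alpha:=\min\{\mu(A),1-\mu(A)\}$ equals $e^{-L}$ with $L\le Km$. Then*

$$G:=\sum_{z\in A,\ z+w\notin A}\min\{\mu(z),\mu(z+w)\}\qquad\text{satisfies}\qquad \mathsf EG\ge c_K\,\alpha L/M .$$

*Proof.* We construct a step that preserves $\mu$, show that it often crosses the boundary of $A$, and compare it with an independent shift.

*Random cells.* Write each $Z_j+N$ as a sum of $2N$ fair bits. Independently, let $J$ contain each coordinate with probability $2\beta$, and erase the first bit of every coordinate in $J$. The values of $Z$ consistent with the remaining bits form a *cell* $\sigma$. It is a product of pairs of adjacent integers for $j\in J$ and of single points for $j\notin J$.

Resample the erased bits to obtain $Z'$, and put $V=Z'-Z$. Given $\sigma$, the points $Z,Z'$ are independent and uniform in $\sigma$. Given $Z$, the $V_j$ are independent and equal $\pm1$ with probability $\frac\beta2(1\mp Z_j/N)$. Thus

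$$\Pr(Z=z,V=v)=\mu(z)\nu(v)\prod_j(1-v_jz_j/N)\le\mu(z)\nu(v)e^{-\langle v,z\rangle/N}.$$

Let $Y=\max\{|\langle V,Z\rangle|,|\langle V,Z'\rangle|\}/N$, and let $B$ be whichever of $A$ and its complement has measure $\alpha$. Since $(Z,Z')$ is exchangeable, for every $T>0$,

$$\mathsf EG\ge e^{-T}\Pr(Z\in B,\ Z'\notin B,\ Y\le T). \tag{3}$$

*Moments.* Call $j$ *large* if $Z_j^2>N^{3/2}$. Let $S=\sum_jZ_j^2/N$, and let $S'$ be the same sum over large $j$ only. Since $Z_j$ is subgaussian with variance proxy $N/2$, we have $\mathsf Ee^{sZ_j^2/N}\le(1-s)^{-1/2}$ for $0\le s<1$. Taking $s=1/2$ and $s=3/4$ gives

$$\mathsf Ee^{S/2}\le e^{m/2},\qquad\mathsf Ee^{S'/2}\le(1+2e^{-\sqrt N/4})^m\le2.$$

Conditioning on $Z\in B$ multiplies these expectations by at most $e^L$, and $L\ge\log2$. By the inequalities of Jensen and Markov,

$$\mathsf E[S\mid Z\in B]\le3Km,\quad\Pr(S>5Km\mid Z\in B)\le e^{-m},\quad\mathsf E[S'\mid Z\in B]\le4L. \tag{4}$$

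Let $g(\sigma)$ be the fraction of $\sigma$ that lies in $B$. Then $\mathsf Eg=\alpha$ and $\Pr(Z\in B,Z'\notin B)=\mathsf E[g(1-g)]$.

*Case 1: $\mathsf E[g(1-g)]\ge\alpha/16$.* Given $Z$, the variable $\langle V,Z\rangle$ has mean $-\beta S$ and variance at most $\beta NS$. Also $NY\le|\langle V,Z\rangle|+\|V\|^2$. Hence $\mathsf E[Y\mid Z]\le S/M+\sqrt{S/M}+1$, and (4) gives $\mathsf E[Y\mid Z\in B]\le7K$. For $T=224K$, the probability in (3) is at least $\alpha/32$. This suffices because $L/M\le K$.

*Case 2: $\mathsf E[g(1-g)]<\alpha/16$.* A *facet* $\tau$ of $\sigma$ is obtained by replacing one pair by one of its two points. We claim that every function $h$ on cells satisfies

$$\mathrm{Ent}(h^2)\le6M\ \mathsf E\sum_{\tau\text{ facet of }\sigma}\big(h(\sigma)-h(\tau)\big)^2. \tag{5}$$

By tensorization of entropy it suffices to treat one coordinate. Let $D$ be the expectation of the sum in (5), given that $\sigma$ is a pair. The right side of (5) is then $12ND$.

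First suppose that the erasure is decided by an additional fair bit. Then $\sigma$ is a function of $2N+1$ fair bits. A flip that changes $\sigma$ moves between a pair and one of its points, between the two points of a pair, or between two overlapping pairs. In each case every pair involved has the law that defines $D$. So each flip contributes at most $4D$ to the sum in (2), and the entropy is at most $6ND$.

The true law of $\sigma$ is pointwise at most twice this law. We have $\mathrm{Ent}(f)=\inf_{s>0}\mathsf E[f\log(f/s)-f+s]$, with a nonnegative integrand. So the true entropy is at most $12ND$, proving (5).

Apply (5) to $h=\min\{1,(8g-6)_+\}$. We have $\Pr(h>0)\le4\alpha/3$ and

$$\mathsf Eh^2\ge\Pr(g\ge7/8)\ge\alpha-8\,\mathsf E[g(1-g)]\ge\alpha/2.$$

By Jensen's inequality, $\mathrm{Ent}(h^2)\ge\mathsf Eh^2\cdot\log(1/\Pr(h>0))\ge\alpha L/4$.

Call $\sigma$ *balanced* if $3/8<g(\sigma)<15/16$. Passing to a facet at most doubles $g$ and $1-g$, so the sum in (5) vanishes on all other cells. The values of $g$ on the facets of $\sigma$ are $g(\sigma)\pm\hat g_j$, where the $\hat g_j$ are the degree-one Fourier coefficients of $1_B$ on the cube $\sigma$. Parseval's identity gives $\sum_j\hat g_j^2\le1/4$, so the sum in (5) is always at most $32$. Therefore

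$$p:=\Pr(\sigma\text{ is balanced})\ge\frac{\alpha L}{768M}.$$

It remains to control $Y$ on balanced cells. Let $\zeta$ be the center of $\sigma$, and put

$$\omega(\sigma)=\sum_{j\in J}\Big(\frac{\zeta_j^2}{N^2}+\frac1N\Big)\le\sum_{j\in J}\omega_j,\qquad\omega_j=\frac2N\Big(\frac{Z_j^2}N+1\Big).$$

Recall that $J$ is independent of $Z$, and let $\Gamma=10^6K$. By (4), the large indices contribute at most $32L/M$ to $\mathsf E[\sum_{j\in J}\omega_j\mid Z\in B]$.

Every other index has $\omega_j\le4/\sqrt N$. Given any $Z$ with $S\le5Km$, their total contribution has mean at most $4(S+m)/M\le24K$. By the Chernoff bound it exceeds $\Gamma$ with probability at most $2^{-\Gamma\sqrt N/4}\le m^{-3}$. Using $M\le m^2$, we get

$$\Pr(\omega>2\Gamma\mid Z\in B)\le\frac{32L}{\Gamma M}+m^{-3}+e^{-m}\le\frac L{10^4M}.$$

Balanced cells have $g>3/8$, so those with $\omega>2\Gamma$ have total probability at most $\frac83\alpha L/(10^4M)\le p/2$.

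Fix a balanced cell with $\omega\le2\Gamma$. On it $g(1-g)>1/20$. Moreover $NY\le|\langle V,\zeta\rangle|+\|V\|^2/2$, and given $\sigma$ the $V_j$ are independent and centered. So $\mathsf E[Y\mid\sigma]\le\sqrt\omega+\omega\le4\Gamma$. For $T=160\Gamma$, the probability in (3) is therefore at least $p/80$. $\square$

By Lemma 3, $O(M)$ genes change $L$ by a constant factor. When some error is allowed, we can skip the stages with small $L$. Fix a parameter $1\le\ell\le d$ and let

$$Q=\{z\in\mathbb Z^m:\|z\|_\infty\le\sqrt{N\ell/m}\}.$$

Points of $Q$ have norm at most $\sqrt{N\ell}$, and $Q=\{0\}$ when $\ell=1$. The next two lemmas start the growth and perform the skip. They are proved in the Appendix.

**Lemma 4** *There is an absolute constant $K$ such that, if $n\ge64M\log(m/\ell)$, then whp some integer translate of $\Sigma(W)+Q$ has $\mu$-measure at least $e^{-Km}$.*

**Lemma 5** *If $\mu(A)\ge2^{-\ell}$, the lattice points within distance $\sqrt m+10\sqrt{N\ell}$ of $A$ have $\mu$-measure at least $1-2^{-\ell}$.*

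Put $\rho=0$ if $\ell=1$, and $\rho=2\sqrt m+22\sqrt{N\ell}$ otherwise.

**Lemma 6** *Let $n\ge CM\log(m/\ell)$. With probability at least $1-\ell/m-o(1)$, there is $s\in\mathbb Z^m$ such that every point of $s+\mathcal E$ is within distance $\rho$ of $\Sigma(W)$.*

*Proof.* We may take $K\ge514$ in Lemma 4. Use one block of columns to obtain the translate $A$ from that lemma. Then repeatedly replace $A$ by $A\cup(A+w)$, using a fresh column each time. Each step adds measure at least $G$, and $0\le G\le\alpha$.

While $\mu(A)=e^{-L}<2^{-\ell}$, a step decreases $L$ by at least $\log(1+G/\alpha)\ge G/(2\alpha)$. By Lemma 3, the expectation of $L\cdot1\{L>\ell\log2\}$ contracts by a factor $1-c_K/(2M)$ per step. After $t$ steps, $\mu(A)\ge2^{-\ell}$ except with probability $2K(m/\ell)e^{-c_Kt/(2M)}$.

If $\ell>1$, now enlarge $A$ as in Lemma 5. If $\ell=1$, leave it unchanged. In both cases $1-\mu(A)=e^{-L}$ with $L\ge\ell\log2$.

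A further step increases this $L$ by at least $G/\alpha$, and so multiplies $1/L$ by at most $1-G/(3\alpha L)$. The expectation of $L^{-1}1\{L\le Km\}$ thus contracts by a factor $1-c_K/(3M)$ per step. After $t$ more steps, $1-\mu(A)\le e^{-Km}$ except with probability $2K(m/\ell)e^{-c_Kt/(3M)}$. Since $m/\ell\ge2$, some $t=O(M\log(m/\ell))$ makes each of the two failure probabilities at most $\ell/(4m)$.

Run the whole procedure twice on disjoint columns, obtaining $A'$ and $A''$. Each is an integer translate of a set lying within distance $\rho/2$ of the subset sums of its own columns. It now suffices to show that $\mathcal E\subseteq A'+A''$.

The standard entropy bound on binomial coefficients gives

$$\mu(z)\ge(2\sqrt N)^{-m}e^{-2\|z\|^2/N}\qquad\text{for }\|z\|_\infty\le N.$$

Fix $e\in\mathcal E$. There are at least $N^{m/2}$ lattice points $z$ with $\|z\|_\infty\le\sqrt N$. For each of them, both $z$ and $e-z$ have mass at least $N^{-m/2}e^{-513m}$. So at most $2e^{-m}N^{m/2}$ of them have $z\notin A'$ or $e-z\notin A''$. Any remaining $z$ gives $e\in A'+A''$. $\square$

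To describe which vectors can be reached, define the norm

$$\|y\|_*=\sup_{v\ne0}\frac{\langle y,v\rangle}{\mathsf E\langle w,v\rangle_+}.$$

Its ball of radius $n$ is the expectation of $W[0,1]^n$, in the sense of support functions. The following rounding lemma is also proved in the Appendix.

**Lemma 7** *For all $y$, $\|y\|_*\le2\|y\|/\beta$. If $n\ge M$ and $0<\eta\le1$, then with probability at least $1-C\eta^{-1}(\sqrt{M/n}+1/m)$:*

*(a) every $z\in\Sigma(W)$ has $\|z\|_*\le(1+\eta)n$;*

*(b) every $b\in\mathbb Z^m$ with $\|b\|_*\le(1-\eta)n$ lies in $\Sigma(W)+\mathcal E$.*

**Theorem 2** *Fix $0<\eta\le1/8$. Let $1\le\ell\le d$ and $\eta n\ge CM\log(m/\ell)$. With probability at least $1-\ell/m-C\eta^{-1}\sqrt{M/n}-o(1)$, every $b\in\mathbb Z^m$ with*

$$\|b\|_*+2\rho/\beta\le(1-4\eta)n$$

*is within distance $\rho$ of $\Sigma(W)$. In particular, if $\eta n\ge CM\log m$, then whp*

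$$\{b\in\mathbb Z^m:\|b\|_*\le(1-4\eta)n\}\subseteq\Sigma(W)\subseteq\{b\in\mathbb Z^m:\|b\|_*\le(1+\eta)n\}. \tag{6}$$

*Proof.* Let $W_2$ consist of $\lfloor\eta n\rfloor$ columns, and let $W_1$ consist of the other $n_1\ge(1-\eta)n$. Apply Lemma 6 to $W_2$ to obtain $s$. Since $0\in\mathcal E$, the point $s$ is within distance $\rho$ of $\Sigma(W_2)$. Lemma 7(a) for $W_2$, with parameter $1$, gives $\|s\|_*\le2\eta n+2\rho/\beta$.

Thus $\|b-s\|_*\le(1-2\eta)n\le(1-\eta)n_1$. By Lemma 7(b), $b=W_1x+s+e$ for some binary $x$ and some $e\in\mathcal E$. The point $s+e$ is within distance $\rho$ of $\Sigma(W_2)$, which proves the first claim. For (6), take $\ell=1$ and also apply Lemma 7(a) to $W$. $\square$

### 2.3 Representing linear functions

**Theorem 3** *There is an absolute constant $C_1$ such that, if $n\ge C_1n^*$, then with probability at least $0.9$ every unit vector is $\epsilon$-represented by some genotype.*

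*Proof.* Take $\eta=1/8$ and $\ell=\max\{1,\epsilon d\}$. Then $\ell/m\le1/80$, and

$$M\le M\log\frac m\ell\le m\log\frac m{d\epsilon}+\frac{2m\log^4m}d\le n^*.$$

For large $C_1$, the conclusion of Theorem 2 therefore holds with probability at least $0.9$.

Put $R=n\beta/8$, so that $R\sqrt\epsilon\ge\frac{C_1}8(d\sqrt\epsilon+\sqrt m)$. We also have $\sqrt{N\ell}\le\sqrt N+N\sqrt\epsilon\le2\sqrt m+d\sqrt\epsilon$. Hence, for large $C_1$,

$$\rho+\sqrt m/2\le R\sqrt\epsilon .$$

Given a unit vector $a$, let $b$ be a lattice point nearest to $Ra$. Then $\|b-Ra\|\le\sqrt m/2$, and

$$\|b\|_*+2\rho/\beta\le2(R+\sqrt m/2+\rho)/\beta\le4R/\beta=n/2.$$

So some $x$ has $\|Wx-Ra\|\le R\sqrt\epsilon\le R\sin\theta$. The angle between $Wx$ and $a$ is at most $\theta$. $\square$

Theorems 1 and 3 determine the number of genes up to an absolute constant. In the sparse regime we can also determine the constant.

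**Theorem 4** *Suppose that $m\to\infty$, $\epsilon\to0$ and $d\sqrt\epsilon=o(\sqrt m/\log m)$. Let $n_0=m^{3/2}/(d\sqrt{2\epsilon})$, and fix $0<\delta<1$.*

*(a) If $n\ge(1+\delta)n_0$, then whp every unit vector is $\epsilon$-represented.*

*(b) If $n\le(1-\delta)n_0$, then whp $a_{(1+\delta/2)\theta}$ is not $\epsilon$-represented.*

*(c) Every $\{0,\pm1\}$ matrix that $\epsilon$-represents all unit vectors, and has at most $d$ nonzero entries per column on average, has at least $(1-o(1))n_0$ columns.*

*Proof.* (a) The assumptions give $M\log m=o(n_0)$. By (6) with small $\eta$, and the bound $\|b\|_*\le2\|b\|/\beta$, whp $\Sigma(W)$ contains every lattice point of norm at most $(1+\delta/2)n_0\beta/2$. Let

$$R=\frac{\sqrt m}{2\sin\theta}=(1+o(1))\frac{n_0\beta}2.$$

A lattice point nearest to $Ra$ is within distance $R\sin\theta=o(R)$ of $Ra$. It therefore lies in $\Sigma(W)$ and makes an angle at most $\theta$ with $a$.

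(b) By Lemma 1, representing this target requires at least $(1-o(1))n_0\beta/(2+\delta)$ entries $+1$ in the first row. Their expected number is at most $(1-\delta)n_0\beta/2$, which is smaller by a constant factor. Since $n_0\beta\to\infty$, Chebyshev's inequality applies.

(c) Apply Lemma 1 to all signed permutations of $a_\varphi$, and let $\varphi$ decrease to $\theta$. Every row needs at least $\sqrt{m-1}\cot2\theta$ entries of each sign. Thus $nd\ge2m\sqrt{m-1}\cot2\theta=(1-o(1))n_0d$. $\square$

## 3 Discussion and Further Work

At fixed accuracy, a random ternary encoding needs $\Theta(\log(m/d)+\sqrt m/d)$ genes per synapse. A bounded number suffices only if a typical gene affects a constant fraction of all synapses. In the regime of Theorem 4, even a carefully designed ternary encoding saves nothing to first order. Some questions remain:

1. Lemma 2 applies to gene effects uniform on $[-1,1]$, as used in the experiments of Gorantla et al., but Lemma 1 does not. Do $O(m\log\frac m{d\epsilon})$ genes suffice for that ensemble?
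2. What is the leading constant when the logarithmic term of $n^*$ dominates?
3. Theorem 3 shows that good genotypes exist. For which $d$ and $\epsilon$ can weak selection find them with $O(n^*)$ genes?

## 4 Appendix

***Proof of Lemma 4.*** Let $\lambda=n\beta$ and $r=n/M=\lambda/N$. The hypothesis $r\ge64\log(m/\ell)$ implies $r\ge4\log(rm/\ell)$. Since $|Q|\ge(N\ell/m)^{m/2}$ and $n\ge rm$, it follows that $e^{-n/8}/|Q|\le\lambda^{-m/2}$.

By Fourier inversion, a sum of $k$ independent entries of $W$ takes any given value with probability at most

$$\int_{-1/2}^{1/2}\big(1-\beta(1-\cos2\pi t)\big)^k\,dt\le\int_{\mathbb R}e^{-8k\beta t^2}dt\le(k\beta)^{-1/2}.$$

Let $X=Wx+q$, with $x\in\{0,1\}^n$ and $q\in Q$ independent and uniform. Let $X'$ be an independent copy with the same $W$. The two genotypes differ in at least $n/4$ places except with probability $e^{-n/8}$. Hence

$$\Pr(X=X')\le e^{-n/8}/|Q|+(2/\sqrt\lambda)^m\le(3/\sqrt\lambda)^m.$$

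By Markov's inequality, whp $\Pr(X=X'\mid W)\le(4/\sqrt\lambda)^m$.

For fixed $x$, the coordinates of $Wx$ are independent, with second moments at most $\lambda$ and fourth moments at most $4\lambda^2$. So $\Pr(\|Wx\|^2>4m\lambda)\le1/m$. Since $\|q\|^2\le N\ell\le m\lambda$, whp $\Pr(\|X\|\le3\sqrt{m\lambda}\mid W)\ge1/2$.

By Cauchy–Schwarz, $A=\Sigma(W)+Q$ then has at least $\frac14(\sqrt\lambda/4)^m$ points of norm at most $3\sqrt{m\lambda}$. Also $\Pr(\|Z\|\le\sqrt{m\lambda})\ge1/2$. Therefore

$$\sum_{s\in\mathbb Z^m,\ \|s\|\le4\sqrt{m\lambda}}\mu(A-s)\ge\tfrac18(\sqrt\lambda/4)^m.$$

The sum has at most $(C\sqrt\lambda)^m$ terms, so one of them is at least $e^{-Km}$. $\square$

***Proof of Lemma 5.*** The function $F(z)=\sqrt{m+\mathrm{dist}(z,A)^2}$ is 1-Lipschitz. If $z-v$ is a nearest point of $A$, then

$$F(z\pm e_j)-F(z)\le\frac{2|v_j|+1}{2F(z)}.$$

The squares of these bounds sum to at most $2$. View $F(Z)$ as a function of $2Nm$ fair bits $y$. Then $\sum_i(F(y^i)-F(y))_+^2\le4N$.

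Apply (2) to $e^{tF/2}$ with $|t|\le1$, counting each edge of the cube from the endpoint where $F$ is smaller. Since $|e^{s/2}-1|\le|s|$ for $|s|\le1$, we get $\mathrm{Ent}(e^{tF})\le4Nt^2\,\mathsf Ee^{tF}$. Equivalently, $\frac{d}{dt}\big(t^{-1}\log\mathsf Ee^{tF}\big)\le4N$. Integrating from $0$, as in Herbst's argument, gives

$$\mathsf Ee^{t(F-\mathsf EF)}\le e^{4Nt^2}\qquad(|t|\le1).$$

Take $t=\pm\sqrt{\ell/N}$. In each direction, $F$ deviates from its mean by $5\sqrt{N\ell}$ with probability at most $e^{-\ell}<2^{-\ell}$. Since $F=\sqrt m$ on $A$, the lower tail gives $\mathsf EF\le\sqrt m+5\sqrt{N\ell}$. The upper tail then gives the claim. $\square$

***Proof of Lemma 7.*** Write $H(v)=\mathsf E\langle w,v\rangle_+=\frac12\mathsf E|\langle w,v\rangle|$.

The first assertion is a known Khinchin-type inequality (see Havrilla and Tkocz, 2021). Szarek (1976) proved that $\mathsf E|\sum_j\xi_jv_j|\ge\|v\|/\sqrt2$ for independent fair signs $\xi_j$. An entry of $w$ is distributed as $(\xi_j+\xi_j')/2$ times an independent Bernoulli$(2\beta)$ variable. Averaging out the Bernoulli variables by Jensen's inequality gives $2H(v)\ge\beta\|v\|$, as required.

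We also need the estimate

$$\|y\|_*\le C\big(\|y\|/\sqrt\beta+\|y\|_\infty/\beta\big). \tag{7}$$

Normalize $v$ so that $H(v)=1/4$. For $0\le t\le1$,

$$\prod_j\big(1-\beta(1-\cos tv_j)\big)=\mathsf E\cos(t\langle w,v\rangle)\ge1/2.$$

The factors are nonnegative, so $\beta\sum_j(1-\cos tv_j)\le\log2$. Integrating over $t$ and using $1-\frac{\sin s}s\ge\frac17\min\{s^2,1\}$ gives $\sum_j\min\{v_j^2,1\}\le5/\beta$.

Split $v=v'+v''$, where $v'$ holds the coordinates with $|v_j|>1$. Then $\|v''\|\le\sqrt{5/\beta}$, and $v'$ has at most $5/\beta$ nonzero coordinates. Considering the event that $w$ is nonzero on exactly one of them,

$$\tfrac12\ge\mathsf E|\langle w,v'\rangle|\ge\beta(1-\beta)^{5/\beta}\|v'\|_1\ge4^{-5}\beta\|v'\|_1.$$

Now (7) follows from $\langle y,v\rangle\le\|y\|\|v''\|+\|y\|_\infty\|v'\|_1$.

Let $w^1,\dots,w^n$ be the columns of $W$, and put

$$\Delta=\sup_{H(v)=1}\Big|\frac1n\sum_i\langle w^i,v\rangle_+-1\Big|.$$

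The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) each cost a factor of $2$. Since the columns are symmetric, they give $\mathsf E\Delta\le\frac4n\mathsf E\|\sum_iw^i\|_*$. We have $\mathsf E\|\sum_iw^i\|\le\sqrt{nm\beta}$. Since $n\beta\ge\log m$, Bernstein's inequality gives $\mathsf E\|\sum_iw^i\|_\infty\le C\sqrt{n\beta\log m}$. By (7), $\mathsf E\Delta\le C\sqrt{M/n}$.

Call a column *heavy* if it has more than $2N$ nonzero entries, and *light* otherwise. A column is heavy with probability at most $e^{-N/3}$, and always $\|w\|_*\le2m^{3/2}$. So $\Delta'=\frac1n\sum_{\text{heavy}}\|w^i\|_*$ has expectation at most $1/m$. By Markov's inequality, $\Delta+\Delta'\le\eta$ with the stated probability. Assume that this holds.

Part (a) follows from $\langle Wx,v\rangle\le\sum_i\langle w^i,v\rangle_+\le(1+\eta)nH(v)$.

For (b), every $v$ satisfies

$$\sum_{\text{light}}\langle w^i,v\rangle_+\ge(1-\eta)nH(v)\ge\langle b,v\rangle.$$

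By separation, $b=\sum_{\text{light}}p_iw^i$ for some $p_i\in[0,1]$.

Banaszczyk (1998) proved that, if a convex body $P$ has standard Gaussian measure at least $1/2$, then any vectors of norm at most $1$ have a signed sum in $5P$. The symmetric body

$$P=\{y:\|y\|\le2\sqrt m,\ \|y\|_\infty\le2\sqrt{\log m}\}$$

has this property. So every set of light columns has a signed sum in $5\sqrt{2N}P$.

Round the $p_i$ one binary digit at a time, starting from the least significant, as in Lovász, Spencer and Vesztergombi (1986). At digit $k$, sign the columns whose $k$th digit is $1$, and change their coefficients by $\pm2^{-k}$ accordingly. The error of this step lies in $2^{-k}\cdot5\sqrt{2N}P$. Coefficients that are not dyadic are handled by taking a limit.

We obtain a binary $x$ with $b-Wx\in5\sqrt{2N}P$. This vector is integral, has norm at most $15\sqrt{mN}$, and has coordinates of size at most $15\sqrt{N\log m}\le N/2$. It therefore lies in $\mathcal E$. $\square$
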